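# A CUBE-ROOT THRESHOLD FOR AUGMENTED LAGRANGIAN MULTIPLIERS AND THE LIMITS OF QUASI-NORMALITY UNDER COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with complementarity constraints (MPCCs), Andreani, Fazzio, Schuverdt, and Secchin proved that feasible limits of the safeguarded augmented Lagrangian method are KKT points under MPCC–quasi-normality and lower level strict complementarity. We determine what remains without the second hypothesis. We give a problem in three variables, MPCC–quasi-normal at every feasible point, on which the method converges to a point that is not even weakly stationary. This happens from an open set of starting points when the initial penalty parameter is large and the subproblems are solved by a warm-started gradient method with short steps. Such failures obey a sharp threshold in the penalty parameter $\rho$. Under MPCC–quasi-normality, a feasible limit is M-stationary if the multipliers are $o(\rho^{1/3})$ and C-stationary if they are $O(\rho^{1/3})$. For every rational $\omega\in(1/3,1/2)$, there is a polynomial MPCC–quasi-normal problem on which local minimizers of the subproblems converge to a nonstationary point with multipliers of order $\rho^\omega$. With Lipschitz constraint gradients, the M-stationarity result extends to the MPCC error bound, but the C-stationarity result does not. Finally, convergence to nonstationary points persists, on suitable smooth problems, for every two-variable reformulation of complementarity whose squared residual has a locally Lipschitz gradient.

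**Key words.** augmented Lagrangian methods, complementarity constraints, quasi-normality, error bounds, growth of multipliers

**AMS subject classifications.** 90C33, 90C30, 90C46, 65K05

## 1. Introduction.

We study the problem

$$
\text{(MPCC)}\qquad
\begin{aligned}
\min_x\ f(x)\quad\text{subject to}\quad & h(x)=0,\quad g(x)\le 0,\quad G(x)\ge0,\quad H(x)\ge 0,\\
& G_i(x)H_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}
$$

where all functions are continuously differentiable on $\mathbb R^n$. Its feasible set is denoted by $X$. For $x^*\in X$, let $I_0=\{i\mid G_i(x^*)=H_i(x^*)=0\}$. *Lower level strict complementarity* means that $I_0=\emptyset$.

A general-purpose solver treats (MPCC) as an ordinary nonlinear program with constraint vector $c=(h,g,-G,-H,(G_iH_i)_i)$. Write $[a]_j=a$ if the $j$th constraint is an equality and $[a]_j=\max\{a,0\}$ otherwise. The Powell–Hestenes–Rockafellar augmented Lagrangian and the infeasibility measure are

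$$
L_\rho(x,\bar y)=f(x)+\frac\rho2\sum_j\Big[c_j(x)+\frac{\bar y_j}{\rho}\Big]_j^2,
\qquad
\Phi(x)=\frac12\sum_j[c_j(x)]_j^2 .
$$

The safeguarded augmented Lagrangian method [1], recalled below as Algorithm 1, computes approximate stationary points of $L_{\rho_k}(\cdot,\bar y^k)$ with bounded $\bar y^k$. We write $\delta_k$ for the size of the multiplier estimate produced at iteration $k$.

Andreani, Fazzio, Schuverdt, and Secchin [2] showed that these estimates stay bounded along subsequences converging to a quasi-normal feasible point. The hypothesis was weakened to relaxed quasi-normality in [4]. For constraints with Lipschitz gradients, the error bound is the weakest condition with this property [3]; see [12] for composite problems. These standard conditions typically fail when $I_0\neq\emptyset$. Using the MPCC–quasi-normality condition of Kanzow and Schwartz [13], the authors of [2] obtained the following result.

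**THEOREM 1.1** (see [2, Lemma 4.4, Theorem 4.5, and Corollary 4.8]). *If a feasible accumulation point of Algorithm 1 satisfies MPCC–quasi-normality and lower level strict complementarity, then it is a KKT point and the corresponding multiplier estimates are bounded.*

One might expect that dropping strict complementarity only weakens the type of stationarity. Under MPCC-LICQ, the method reaches C-stationary points [11], and its second-order version reaches M-stationary points [7]. C-stationarity was extended in [5] to constraint qualifications of cone continuity type, including the linear case. M-stationarity can also be obtained by keeping the complementarity constraints in the subproblems [9]. Relaxation methods with inexact subproblems may deliver only weakly stationary points [14].

For MPCC–quasi-normality this expectation is wrong. Consider

$$
\min\ -z\quad\text{subject to}\quad 3z^2\le 2x_1+x_2,\quad 3z^2\le x_1+2x_2,\quad x_1,x_2\ge0,\quad x_1x_2\le0. \tag{1}
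$$

Every feasible point satisfies MPCC-GMFCQ, which is stronger than MPCC–quasi-normality. The origin is not weakly stationary, and the objective decreases at unit rate along the feasible curve $(3z^2,0,z)$. Nevertheless, for large $\rho_1$, the method with a short-step gradient solver converges to the origin from an open set of starting points (Theorem 4.1). Both the ordinary multipliers and the MPCC multipliers diverge. Thus [2, Corollary 4.9], which asserts their boundedness and is printed without strict complementarity, needs that hypothesis for both of its conclusions.

Our main result identifies how fast the multipliers may grow before stationarity is lost. The table lists what is guaranteed at a feasible accumulation point. "None" means that even weak stationarity can fail.

| Bound on $\delta_k$ | MPCC error bound and Lipschitz constraint gradients | MPCC–quasi-normality |
|---|---|---|
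| $O(1)$ | S-stationarity | S-stationarity |
| $o(\rho_k^{1/3})$ | M-stationarity | M-stationarity |
| $O(\rho_k^{1/3})$ | none | C-stationarity |
| $O(\theta(\rho_k))$, where $\theta(\rho)/\rho^{1/3}\to\infty$ | none | none |

The first row is standard. We prove the other guarantees and show by examples that no entry can be strengthened. To our knowledge these results are new. The third row shows that here, unlike in ordinary nonlinear programming, the error bound does not supersede quasi-normality.

The positive results under quasi-normality combine the sign argument of [2, Theorem 4.7] with a case analysis of the kind used in [11, 7]. Fractional rates for MPCC regularizations appear in [15], where they concern the distance to a solution.

Section 2 proves the guarantees and the resulting lower bounds on the multipliers. Section 3 proves their sharpness. Section 4 shows that the failure is stable and survives reformulation. Section 5 concludes.

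**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $a_-=\max\{-a,0\}$.
- The columns of $\nabla c(x)$ are the gradients of the components of $c$.
- $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$.
- In the examples, $0\le x_1\perp x_2\ge0$ abbreviates $x_1,x_2\ge0$, $x_1x_2\le0$. There $G=x_1$ and $H=x_2$.

## 2. The cube-root threshold.

We first fix the algorithm. For $M>0$, let $Y$ be the set of vectors $\bar y$ with $\|\bar y\|_\infty\le M$ and $\bar y_j\ge0$ for all inequalities.

**Algorithm 1** (safeguarded augmented Lagrangian method). Fix $\tau\in[0,1)$, $\gamma>1$, $M>0$, $\rho_1>0$, and nonnegative tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Select $\bar y^k\in Y$ and find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar y^k)\|\le\varepsilon_k$.

*Step 2.* Put $y_j^k=[\bar y^k_j+\rho_kc_j(x^k)]_j$ and $V^k=(y^k-\bar y^k)/\rho_k$.

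*Step 3.* Put $\rho_{k+1}=\rho_k$ if $k=1$ or $\|V^k\|_\infty\le\tau\|V^{k-1}\|_\infty$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

Split $y^k=(\lambda^k,\mu^k,\alpha^k,\beta^k,\pi^k)$ according to the five blocks of $c$, and split $\bar y^k$ likewise. The *MPCC multipliers* are $\xi^k=(\lambda^k,\mu^k,u^k,v^k)$, where

$$
u_i^k=\alpha_i^k-\pi_i^kH_i(x^k),\qquad v_i^k=\beta_i^k-\pi_i^kG_i(x^k).
$$

We set $F=(h,g,-G,-H)$ and

$$
\delta_k=\|(1,y^k)\|_\infty,\qquad N_k=\|(1,\xi^k)\|_\infty .
$$

Steps 1 and 2 give

$$
\nabla f(x^k)+\nabla c(x^k)y^k=\nabla f(x^k)+\nabla F(x^k)\xi^k\to0, \tag{2}
$$

$$
\big|y_j^k-\rho_k[c_j(x^k)]_j\big|\le M. \tag{3}
$$

If $\{\rho_k\}$ is bounded, Step 3 forces $V^k\to0$. Since $|[c_j(x^k)]_j|\le|V_j^k|$, we have

$$
\{\rho_k\}\text{ bounded}\quad\Longrightarrow\quad \Phi(x^k)\to0\ \text{ and }\ \{\delta_k\}\text{ bounded}. \tag{4}
$$

**DEFINITION 2.1.** *Let $x^*\in X$. A vector $\xi=(\lambda,\mu,u,v)$ is* admissible *if $\mu\ge0$ and $\xi_j=0$ whenever $F_j(x^*)\ne0$. An admissible vector is of*

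- *type C if $u_iv_i\ge0$ for all $i\in I_0$;*
- *type M if, for each $i\in I_0$, either $u_i,v_i>0$ or $u_iv_i=0$;*
- *type S if $u_i,v_i\ge0$ for all $i\in I_0$.*

*The point $x^*$ is* weakly stationary *if $\nabla f(x^*)+\nabla F(x^*)\xi=0$ for an admissible $\xi$. It is* C-, M-, *or* S-stationary *if $\xi$ can be taken of that type.*

**DEFINITION 2.2.** *A point $x^*\in X$ satisfies*

1. MPCC-GMFCQ *if no $\xi\ne0$ of type M has $\nabla F(x^*)\xi=0$;*
2. MPCC–quasi-normality *if there is no $\xi\neq0$ of type M such that $\nabla F(x^*)\xi=0$ and, at points $x$ arbitrarily close to $x^*$, $\xi_jF_j(x)>0$ for all $j$ with $\xi_j\ne0$;*
3. C-quasi-normality *if item 2 holds with type C in place of type M;*
4. *the* MPCC error bound *if $\operatorname{dist}(x,X)=O(R(x))$ near $x^*$, where*

$$
R(x)=\|h(x)\|+\|g(x)_+\|+\|\min\{G(x),H(x)\}\|.
$$

Conditions 1 and 3 each imply condition 2, which implies condition 4 (see [18]; we do not use the last implication). Condition 3 holds under MPCC-MFCQ, which excludes every admissible $\xi\neq0$ with $\nabla F(x^*)\xi=0$. It also holds when $F$ is affine, because $\xi^TF$ then vanishes identically for each such $\xi$.

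If the multipliers are bounded along a subsequence converging to a feasible point, the limit is a KKT point and hence S-stationary. In view of (4), we make the following assumption for the rest of this section:

$$
\rho_k\to\infty\quad\text{and}\quad \lim_{k\in K}x^k=x^*\in X\ \text{ for an infinite set }K.
$$

All asymptotic statements refer to $k\in K$. By (3), $\delta_k=o(\rho_k)$. Since $|\min\{a,b\}|\le\max\{a_-,b_-,\sqrt{(ab)_+}\}$, inequality (3) also gives

$$
R(x^k)=O(s_k),\qquad\text{where } s_k=\sqrt{\delta_k/\rho_k}. \tag{5}
$$

The pairs responsible for the threshold are those in

$$
J_k=\{i\in I_0\mid G_i(x^k)>0,\ H_i(x^k)>0,\ \pi_i^k>2M\}.
$$

**LEMMA 2.3.** *There is a constant $C$ such that the following statements hold for all large $k\in K$.*

(a) *If $|\xi_j^k|>C$, then $\xi_j^kF_j(x^k)>0$.*

(b) *If $i\in J_k$, then $\alpha_i^k=\beta_i^k=0$, both $u_i^k$ and $v_i^k$ are negative, and*

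$$
u_i^kv_i^k=(\pi_i^k)^2(\pi_i^k-\bar\pi_i^k)/\rho_k. \tag{6}
$$

(c) *If $i\notin J_k$, then $\alpha_i^k,\beta_i^k,\pi_i^k\le CN_k$. If also $i\in I_0$, then $u_i^k,v_i^k\ge-C\|x^k-x^*\|$.*

*Moreover, $\xi_j^k=o(N_k)$ whenever $F_j(x^*)\neq0$.*

*Proof.* For a fixed pair we omit $i$ and $k$, and write $G,H$ for the values at $x^k$. Let $\Gamma$ bound $|G|$ and $|H|$.

(a) For $\lambda$ and $\mu$, use (3). If $G\ge0$, then $\alpha\le M$, and either $H\ge0$ or $\pi\le M$. Hence $u\le M(1+\Gamma)$. If $G\le0$, then either $H\le0$ or $\pi\le M$, so $u\ge-M\Gamma$. Therefore $|u|>M(1+\Gamma)$ implies $-uG>0$. The argument for $v$ is symmetric.

(b) For $i\in I_0$ and large $k$, we have $|G|,|H|\le1$. If $i\in J_k$, then $\rho GH=\pi-\bar\pi>M$, so $\rho G>M$ and $\rho H>M$. Thus $\alpha=\beta=0$, $u=-\pi H$, and $v=-\pi G$, which gives (6).

(c) Let $i\in I_0\setminus J_k$. If $G,H<0$, then $u\ge\alpha\ge\rho|G|$ and $v\ge0$, and $\pi\le M+\rho|G||H|\le M+u$. Otherwise $\pi\le2M$, so $u\ge-2M|H|$ and $v\ge-2M|G|$. This gives the lower bounds, since $G$ and $H$ are $O(\|x^k-x^*\|)$.

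Now let $i\notin I_0$, say with $G_i(x^*)>0$. If $H\le0$, then $\pi\le M$. If $H>0$, then $\beta\le M$ and $\pi=(\beta-v)/G=O(N_k)$. In every case $\pi=O(N_k)$, and the same follows for $\alpha=u+\pi H$ and $\beta=v+\pi G$.

Finally, $g_j(x^*)<0$ implies $\mu_j^k=0$ eventually. If $G_i(x^*)>0$, then $\alpha=0$ eventually and $H\to0$, so $u=-\pi H=o(N_k)$. The case $H_i(x^*)>0$ is symmetric. ∎

**THEOREM 2.4.** *Under the standing assumption, the following hold.*

1. *Without any constraint qualification, $\delta_k^3=O(\rho_kN_k^2)$.*
2. *If $\xi^k\to\xi$ along a subsequence of $K$, then $x^*$ is C-stationary with multiplier $\xi$, and along that subsequence*

$$
\lim_k\frac{(\pi_i^k)^3}{\rho_k}=(u_i)_-(v_i)_-\qquad(i\in I_0). \tag{7}
$$

3. *If $x^*$ is MPCC–quasi-normal, then*

$$
N_k^2\asymp1+\delta_k^3/\rho_k. \tag{8}
$$

4. *If $x^*$ is C-quasi-normal, then $N_k=O(1)$ and $\delta_k=O(\rho_k^{1/3})$.*

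*Proof.* By splitting $K$ into finitely many subsequences, we may assume that $J_k=J$ is constant.

For $i\in J$, identity (6) and $\pi_i^k>2M$ give $(\pi_i^k)^3\le2\rho_kN_k^2$. All other entries of $y^k$ are $O(N_k)$ by Lemma 2.3. Also $N_k=O(\delta_k)=O(\rho_k)$, so $N_k^3=O(\rho_kN_k^2)$. This proves item 1.

In item 2, $\xi$ is admissible by the last assertion of Lemma 2.3, and it satisfies the stationarity equation by (2). If $i\in I_0\setminus J$, then $u_i,v_i\ge0$ and $\pi_i^k$ is bounded, so both sides of (7) vanish. If $i\in J$, then $u_i,v_i\le0$. Item 1 gives $(\pi_i^k)^2/\rho_k\to0$, so (7) follows from (6).

For items 3 and 4, consider a subsequence on which $N_k\to\infty$ and $\xi^k/N_k\to\xi\ne0$. Dividing (2) by $N_k$ gives $\nabla F(x^*)\xi=0$. By Lemma 2.3, $\xi$ is admissible, $u_i,v_i\ge0$ on $I_0\setminus J$, and $u_i,v_i\le0$ on $J$. Moreover, $\xi_jF_j(x^k)>0$ for all large $k$ and all $j$ with $\xi_j\neq0$. This contradicts C-quasi-normality, and item 4 follows.

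If the upper bound on $N_k^2$ in (8) failed, we could choose such a subsequence with $\delta_k^3/(\rho_kN_k^2)\to0$. Then (6) would give $u_iv_i=0$ on $J$. The vector $\xi$ would be of type M, contradicting MPCC–quasi-normality. The lower bound in (8) follows from item 1 and $N_k\ge1$. ∎

**COROLLARY 2.5.** *Let $x^*$ be MPCC–quasi-normal, and put*

$$
\ell=\liminf_{k\in K}\ \delta_k^3/\rho_k .
$$

*If $\ell<\infty$, then $x^*$ is C-stationary. If $\ell=0$, then $x^*$ is M-stationary.*

*Proof.* By (8), $\xi^k$ has an accumulation point along a subsequence realizing $\ell$. This point is of type C. If $\ell=0$, then (7) excludes $u_i,v_i<0$, so it is of type M. ∎

Thus a limit that is MPCC–quasi-normal but not M-stationary forces multipliers of order at least $\rho_k^{1/3}$. The same lower bound holds at certain minimizers. Let $\mathcal L$ be the MPCC-linearized cone, that is, the set of directions $d$ with $R(x^*+td)=o(t)$ as $t\downarrow0$.

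**THEOREM 2.6.** *Suppose that $x^*$ is MPCC–quasi-normal but not S-stationary, and that $\nabla f(x^*)^Td>0$ for all nonzero $d\in\mathcal L$. Then $\ell>0$.*

*Proof.* Otherwise, pass to a subsequence on which $\delta_ks_k=(\delta_k^3/\rho_k)^{1/2}\to0$, $J_k=J$, and $\xi^k$ converges to a multiplier $\xi$ of type M. Put $r_k=\|x^k-x^*\|$.

Since $\xi$ is not of type S, some $i\in J$ has $u_i<0$ or $v_i<0$. For this index, $|u_i^k|+|v_i^k|=O(\delta_kr_k)$. Hence $\delta_kr_k$ is bounded away from zero, and $s_k=o(r_k)$. We may assume that $(x^k-x^*)/r_k\to d$. By (5) and first-order expansion of the constraints, $d\in\mathcal L$.

We claim that $F_j(x^k)=o(r_k)$ whenever $\xi_j\ne0$. For the components of $h$ and $g$, Step 2 gives $F_j(x^k)=O(1/\rho_k)$. If $u_i\neq0$, there are three cases.

- If $i\notin I_0$, then eventually $G_i(x^k)=\min\{G_i(x^k),H_i(x^k)\}=O(s_k)$.
- If $i\in I_0\setminus J$, then $\pi_i^k$ is bounded, so $\alpha_i^k\to u_i>0$ and $G_i(x^k)=O(1/\rho_k)$.
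- If $i\in J$, then $v_i=0$ and $G_i(x^k)/H_i(x^k)=v_i^k/u_i^k\to0$.

The case $v_i\neq0$ is symmetric, and the claim follows. It implies $\nabla f(x^*)^Td=-\xi^T\nabla F(x^*)^Td=0$, a contradiction. ∎

For instance, take the example of Scheel and Scholtes [16], which minimizes $x_1+x_2-z$ subject to $z\le4x_1$, $z\le4x_2$, and $0\le x_1\perp x_2\ge0$. At its solution, the origin, every multiplier has $u+v=-2$. Theorems 2.4 and 2.6 show that $\delta_k\asymp\rho_k^{1/3}$ in every run converging to this solution.

The M-stationarity part of Corollary 2.5 extends to the error bound, by a different argument. We use the following special case of [10, Theorem 4.1]: if the MPCC error bound holds at $x^*$, then every limiting normal vector to $X$ at $x^*$ equals $\nabla F(x^*)\xi$ for some $\xi$ of type M.

**THEOREM 2.7.** *Suppose that the MPCC error bound holds at $x^*$ and that $\nabla F$ is Lipschitz near $x^*$. If $\ell=0$, then $x^*$ is M-stationary.*

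*Proof.* Pass to a subsequence with $\delta_ks_k\to0$. Let $B$ be a closed ball centered at $x^*$ on which $\nabla c$ is Lipschitz. By (2), $a^k=-\nabla c(x^k)y^k$ tends to $\nabla f(x^*)$.

For every $j$,

$$
y_j^kc_j(x^k)=y_j^k(y_j^k-\bar y_j^k)/\rho_k\ge-M^2/(4\rho_k).
$$

On the other hand, $(y^k)^Tc(x)\le0$ on $X$. Expanding $(y^k)^Tc$ at $x^k$, we find positive constants $\Lambda$ and $C$ such that

$$
\psi_k(x):=(a^k)^T(x-x^k)+\Lambda\delta_k\|x-x^k\|^2\ge-C/\rho_k\qquad(x\in X\cap B). \tag{9}
$$

Let $\hat x^k$ minimize $\psi_k(x)+\delta_k\|x-x^k\|^2$ over $X\cap B$. By (5) and the error bound, some point of $X\cap B$ is within $O(s_k)$ of $x^k$. The minimum value is therefore at most $O(s_k+\delta_ks_k^2)=O(s_k)$. Together with (9), this gives

$$
\big(\delta_k\|\hat x^k-x^k\|\big)^2=O(\delta_ks_k)\to0 .
$$

In particular $\hat x^k\to x^*$. For large $k$, the vector $-a^k-2(\Lambda+1)\delta_k(\hat x^k-x^k)$ is a regular normal to $X$ at $\hat x^k$. Its limit $-\nabla f(x^*)$ is a limiting normal at $x^*$, and the cited result applies. ∎

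## 3. Sharpness of the threshold.

**3.1. Nonstationary limits of local minimizers.** Most of our examples do not rely on inexact subproblem solutions or on a special choice of $\bar y^k$. We say that *there are exact runs* with a given property if the following holds. For all $\tau,\gamma,M$, every rule for selecting $\bar y^k\in Y$, and every sufficiently large $\rho_1$, each $x^k$ can be chosen as a local minimizer of $L_{\rho_k}(\cdot,\bar y^k)$ so that the property holds.

We construct such runs by scaling. Let $D_\sigma$ be a diagonal matrix whose entries are fixed positive powers of $\sigma>0$. A function $\varphi$ has *degree* $e$ if $\varphi(D_\sigma w)=\sigma^e\varphi(w)$ for all $w$ and $\sigma$.

**LEMMA 3.1.** *Consider* (MPCC) *with the single pair $G=x_1$, $H=x_2$. Suppose that $x_1x_2$ has degree $d$, each $c_j$ has a degree $d_j\le d$, and $f$ has degree $e\in(0,d)$. Suppose also that*

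$$
\min_w\ f(w)+\frac12\sum_{d_j=d}[c_j(w)]_j^2\quad\text{subject to}\quad[c_j(w)]_j=0\ \text{ whenever } d_j<d \tag{10}
$$

*has a strict local minimizer $\bar w$ with $\bar w_1\bar w_2>0$. Then there are exact runs with*

$$
\rho_k\to\infty,\qquad x^k\to0,\qquad\delta_k\asymp\rho_k^{(d-e)/(2d-e)} .
$$

*Proof.* Define $\sigma$ by $\rho=\sigma^{e-2d}$. Then

$$
\sigma^{-e}L_\rho(D_\sigma w,\bar y)=f(w)+\frac12\sum_j\big[\sigma^{d_j-d}c_j(w)+\sigma^{d-e}\bar y_j\big]_j^2 . \tag{11}
$$

Take a closed ball $B$ centered at $\bar w$ on which $w_1w_2\ge\bar w_1\bar w_2/2$ and $\bar w$ is the unique minimizer of (10). Let $w(\sigma,\bar y)$ minimize (11) over $B$.

As $\sigma\downarrow0$, the value of (11) at $\bar w$ tends to the objective value of (10) at $\bar w$, uniformly for $\bar y\in Y$. The brackets in (11) therefore remain bounded at $w(\sigma,\bar y)$. Consequently, any accumulation point of these minimizers as $\sigma\downarrow0$ is feasible for (10) and has value no greater than that of $\bar w$. It must equal $\bar w$. Hence, for all small $\sigma$ and all $\bar y\in Y$, the point $w(\sigma,\bar y)$ is interior to $B$.

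For large $\rho_1$, we may thus take the local minimizers $x^k=D_{\sigma_k}w(\sigma_k,\bar y^k)$. Since $x_1^kx_2^k\ge\sigma_k^d\bar w_1\bar w_2/2$, implication (4) gives $\rho_k\to\infty$, and so $x^k\to0$. Finally, $y_j^k$ is $\sigma_k^{e-d}$ times the $j$th bracket in (11). All brackets are bounded, and that of $x_1x_2$ is bounded away from zero. Therefore $\delta_k\asymp\sigma_k^{e-d}$. ∎

Several examples share one construction. The variables $x_1,x_2$ enter the constraints other than complementarity only through a term $-(2x_1+x_2)$ in $g_1$ and a term $-(x_1+2x_2)$ in $g_2$. The first two components of $\nabla F(x)\xi=0$ then read

$$
u=-(2\mu_1+\mu_2),\qquad v=-(\mu_1+2\mu_2). \tag{12}
$$

A vector of type M cannot have $u,v<0$ at any feasible point. For such a vector, (12) forces $\mu_1=\mu_2=u=v=0$. At the same time, for $t>0$ the product $x_1x_2$ has a positive strict local minimum at the vertex $(t,t)$ of the set $\{2x_1+x_2\ge3t,\ x_1+2x_2\ge3t\}$. The method can be trapped at this vertex.

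**THEOREM 3.2.** *For every rational $\omega\in(1/3,1/2)$, there is a polynomial MPCC in six variables, with a linear objective and one complementarity pair, such that*

1. *MPCC-GMFCQ holds at every feasible point;*
2. *the origin is feasible and not weakly stationary;*
3. *there are exact runs with $\rho_k\to\infty$, $x^k\to0$, and $\delta_k\asymp\rho_k^\omega$.*

*Proof.* Choose positive integers $a,b$ with $a/b=(2-4\omega)/(3\omega-1)$, so that $\omega=(a+2b)/(3a+4b)$. In the variables $(x_1,x_2,t,p,q,r)$, minimize $f=-q-(1+2b/a)r$ subject to $0\le x_1\perp x_2\ge0$ and $g\le0$, where

$$
g=\big(3t-2x_1-x_2,\ \ 3t-x_1-2x_2,\ \ p^bq-t,\ \ p^br-t,\ \ r-p^a\big).
$$

Let $\nabla F(x)\xi=0$ at a feasible point, with $\xi$ of type M. By (12), $\mu_1=\mu_2=u=v=0$. The $t$-component then gives $\mu_3=\mu_4=0$, and the $r$-component gives $\mu_5=0$. This proves item 1. Item 2 holds because $\partial F/\partial q=0$ at the origin, while $\partial f/\partial q=-1$.

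Give $x_1,x_2,t$ degree $a+b$, give $p$ degree $1$, and give $q,r$ degree $a$. Then $e=a$, $d=2(a+b)$, and $(d-e)/(2d-e)=\omega$. Near $\bar w=(1,\dots,1)$, problem (10) minimizes $f+\frac12(x_1x_2)^2$ subject to $g\le0$. All five constraints are active at $\bar w$, which is a KKT point with the positive multipliers

$$
(1/3,\ 1/3,\ 1,\ 1,\ 2b/a).
$$

The critical cone is therefore the null space of $\nabla g(\bar w)^T$. This is the tangent line at $\sigma=1$ to the curve $D_\sigma\bar w$, on which $g$ vanishes. Along the curve, the objective of (10) is

$$
-\frac{2(a+b)}a\,\sigma^a+\frac12\sigma^{4(a+b)} .
$$

Its second derivative at $\sigma=1$ is $2(a+b)(3a+4b)>0$. This number is the quadratic form of the Hessian of the Lagrangian on the tangent vector. The second-order sufficient condition holds, and Lemma 3.1 gives item 3. ∎

The interval $(1/3,1/2)$ cannot be enlarged. Corollary 2.5 excludes $\omega\le1/3$. For the other endpoint we use a Łojasiewicz argument, as in [6]. With analytic constraints, $\Phi$ is $C^1$ and subanalytic. By [8, Theorem 3.1], $\Phi^\nu=O(\|\nabla\Phi\|)$ near $x^*$ for some $\nu<1$, which we may take greater than $1/2$. By (2) and (3), $\rho_k\nabla\Phi(x^k)$ is bounded. Hence

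$$
\delta_k=O\big(1+\rho_k\Phi(x^k)^{1/2}\big)=O\big(\rho_k^{1-1/(2\nu)}\big),
$$

and this exponent is less than $1/2$.

**3.2. The remaining entries of the table.** The first two examples have multipliers exactly at the threshold.

*Example 1 (C-stationarity cannot be improved to M-stationarity).* Consider the linear MPCC

$$
\min\ -2t\quad\text{subject to}\quad3t\le2x_1+x_2,\quad3t\le x_1+2x_2,\quad0\le x_1\perp x_2\ge0 .
$$

MPCC-GMFCQ holds by (12). Give all variables degree one. The point $(1,1,1)$ is a KKT point of (10) with multipliers $(1/3,1/3)$. On the critical line $x_1=x_2=t$, the objective $-2t+t^4/2$ has positive second derivative at $t=1$. Lemma 3.1 yields exact runs with $x^k\to0$ and $\delta_k\asymp\rho_k^{1/3}$. Every multiplier at the origin satisfies (12) and $\mu_1+\mu_2=2/3$, so $u,v<0$. The origin is not M-stationary.

*Example 2 (at the threshold, the error bound gives no stationarity).* Consider

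$$
\min\ -3x_1-z\quad\text{subject to}\quad x_1-x_2=0,\quad x_1z=0,\quad0\le x_1\perp x_2\ge0 .
$$

The feasible set is the $z$-axis. The MPCC error bound holds because

$$
|x_1|+|x_2|\le2|\min\{x_1,x_2\}|+|x_1-x_2|.
$$

The origin is not weakly stationary, since $\partial F/\partial z$ vanishes there. Give all variables degree one. With $x_1=x_2=t>0$, problem (10) minimizes $-3t-z+\frac12(t^4+t^2z^2)$. At $(t,z)=(1,1)$ the gradient vanishes and the Hessian $\left(\begin{smallmatrix}7&2\\2&1\end{smallmatrix}\right)$ is positive definite. Lemma 3.1 yields exact runs with $x^k\to0$ and $\delta_k\asymp\rho_k^{1/3}$.

The next two examples allow growth rates $\theta=\theta(\rho)\ge1$ that are not powers. They use inexact solutions. We take $\bar y^k=0$, prescribe an infeasible $x^k$ as a function of $\rho_k$, and let $\varepsilon_k$ be the resulting gradient norm. By (4), $\rho_k\to\infty$.

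*Example 3 (no rate above the threshold gives weak stationarity).* Let $\theta/\rho^{1/3}\to\infty$. Decreasing $\theta$ if necessary, assume that $\theta=o(\rho^{3/7})$. Consider

$$
\min\ -q\quad\text{subject to}\quad3pq\le2x_1+x_2,\quad3pq\le x_1+2x_2,\quad0\le x_1\perp x_2\ge0 .
$$

MPCC-GMFCQ holds by (12), and the origin is not weakly stationary. Put

$$
x_1=x_2=t=\sqrt{\theta/\rho},\qquad p=\frac1{2\theta t},\qquad q=\frac{t+t^3/9}{p}.
$$

Then $\pi=\theta$ and $\mu_1=\mu_2=\theta t/3$. The only nonzero partial derivative of $L_\rho$ is

$$
\partial L_\rho/\partial p=q/p=O(\theta^{7/2}\rho^{-3/2})\to0 .
$$

Since $\theta t=(\theta^3/\rho)^{1/2}\to\infty$, both $p$ and $q$ tend to zero. Thus $x^k\to0$, and $\delta_k=\theta(\rho_k)$ for large $k$.

*Example 4 (no unbounded rate gives S-stationarity).* Let $\theta\to\infty$ with $\theta=o(\rho^{1/3})$. Minimize $-x_1$ subject to $0\le x_1\perp x_2\ge0$, where MPCC-GMFCQ holds. At $x=(\theta^2/\rho,1/\theta)$ we have $\pi=\theta$ and $\nabla_xL_\rho=(0,\theta^3/\rho)\to0$. The limit is the origin, whose unique multiplier $(u,v)=(-1,0)$ is not of type S.

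## 4. Persistence of the failure.

**4.1. An open set of starting points.** Exact runs leave open whether a subproblem solver would actually find the bad minimizers. For problem (1), the gradient method does. Recall that the origin is not weakly stationary for (1), because $\partial F/\partial z$ vanishes there, and that MPCC-GMFCQ holds at all feasible points by (12).

**THEOREM 4.1.** *Apply Algorithm 1 to* (1) *with arbitrary $\tau,\gamma,M$, arbitrary $\bar y^k\in Y$, and positive tolerances. Solve the $k$th subproblem by the gradient method started at $x^{k-1}$, with a sufficiently small constant step size that may depend on $k$. For every sufficiently large $\rho_1$, there is a nonempty open set of starting points $x^0$ for which every subproblem terminates and*

$$
\rho_k\to\infty,\qquad x^k\to0,\qquad\delta_k\asymp\rho_k^{3/7},\qquad N_k\asymp\rho_k^{1/7}.
$$

*Proof.* Write $x=(x_1,x_2,z)$, fix $\eta=10^{-4}$, and define

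$$
d=(x_1-z^2,\ x_2-z^2),\qquad Q=\tfrac12\|d\|^2-\tfrac12\eta^2z^4,\qquad\zeta=ze^{2(x_1+x_2)} .
$$

The first two constraints of (1) are $g_1=-(2d_1+d_2)\le0$ and $g_2=-(d_1+2d_2)\le0$. We show that the gradient method cannot leave

$$
T_\rho=\{x\mid Q\le0,\ \ \tfrac12\rho^{-1/7}\le\zeta\le10^{-2}\}.
$$

On this set $0<z\le\zeta\le2z$, so $\rho^{-1/7}/4\le z\le10^{-2}$. The sets $T_\rho$ are compact, increase with $\rho$, and have nonempty interior for large $\rho$. For all large $\rho$, we have $M\le\eta\rho z^4$ and $\rho z^5\ge100$ throughout $T_\rho$. For any $\bar y\in Y$, the quantities of Step 2 evaluated at $x\in T_\rho$ then satisfy $\alpha=\beta=0$ and $\rho z^4/2\le\pi\le2\rho z^4$. Thus

$$
\nabla_xL_\rho=(0,0,-1)+\mu_1\nabla g_1+\mu_2\nabla g_2+\pi\,(x_2,x_1,0).
$$

*The two faces on which $\zeta$ is constant.* The gradient of $\zeta$ is a positive multiple of $w=(2z,2z,1)$, which is orthogonal to $\nabla g_1$ and $\nabla g_2$. Hence $w^T\nabla_xL_\rho=2z\pi(x_1+x_2)-1$, and

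$$
\rho z^7-1\le w^T\nabla_xL_\rho\le9\rho z^7-1. \tag{13}
$$

This quantity is negative on the lower face, where $\rho z^7\le1/128$. For large $\rho$ it is positive on the upper face, where $z\ge1/200$.

*The face $Q=0$.* Here $\|d\|=\eta z^2$. Put $E=\eta\rho z^8$ and $\sigma=2z(d_1+d_2)+2\eta^2z^3$. Then $\nabla Q=(d_1,d_2,-\sigma)$ and $|\sigma|\le3\eta z^3\le3E/100$. We obtain

$$
\nabla Q^T\nabla_xL_\rho=\sigma+\sum_{j=1}^2\mu_j(g_j-6z\sigma)+\pi\big(z^2(d_1+d_2)+2d_1d_2\big). \tag{14}
$$

If $\mu_j>0$, then $g_j\ge\mu_j/\rho-\eta z^4$. Each term of the sum therefore satisfies

$$
\mu_j(g_j-6z\sigma)\ge\mu_j^2/\rho-20\eta z^4\mu_j\ge-100\eta^2\rho z^8=-E/100 .
$$

If $d_1+d_2\ge\|d\|/4$, the last term of (14) is at least $\frac12\rho z^8(\eta/4-\eta^2)\ge E/10$, so (14) is positive.

If $d_1+d_2<\|d\|/4$, the identity $(d_1+d_2)^2+(d_1-d_2)^2=2\|d\|^2$ gives

$$
\max\{g_1,g_2\}=-\tfrac32(d_1+d_2)+\tfrac12|d_1-d_2|\ge\|d\|/4 .
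$$

For the maximizing index, $\mu_j\ge\rho\eta z^2/4$ and $g_j-6z\sigma\ge\eta z^2/5$. Its term in (14) is at least $\rho\eta^2z^4/20\ge500E$. The last term of (14) is at least $-3E$, so (14) is again positive.

*The iterates.* We have shown that $-\nabla_xL_\rho$ points strictly inward with respect to every active inequality defining $T_\rho$. By compactness, all sufficiently short gradient steps map $T_\rho$ into itself. Since $\nabla_xL_\rho$ is locally Lipschitz and $L_\rho$ is bounded below on $T_\rho$, a small constant step size drives the gradient to zero. Hence, if $x^0\in T_{\rho_1}$, every subproblem terminates with $x^k\in T_{\rho_k}$.

On each $T_\rho$, the product $x_1x_2$ is bounded away from zero, so $\rho_k\to\infty$ by (4). Inequality (13) gives $\rho_kz_k^7\le1+2\varepsilon_k$. Therefore $z_k\asymp\rho_k^{-1/7}$ and $x^k\to0$. It follows that $\pi^k\asymp\rho_k^{3/7}$ and $|u^k|,|v^k|\asymp\rho_k^{1/7}$. The $z$-component of (2) gives $6z_k(\mu_1^k+\mu_2^k)\to1$, so $\mu_1^k+\mu_2^k\asymp\rho_k^{1/7}$. ∎

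The objective of (1) is unbounded below on $X$, but this plays no role. For large $\rho_1$, adding the constraint $\|x\|^2\le1$ does not change $L_{\rho_k}$ on $T_{\rho_k}$.

Problem (1) also defeats the regularization of Scholtes [17], which replaces $x_1x_2\le0$ by $x_1x_2\le t$. At the point $(z^2,z^2,z)$ with $z=t^{1/4}$, three constraints are active. Their gradients are independent, and their multipliers $1/(12z)$, $1/(12z)$, and $1/(4z^3)$ are positive. These points are therefore strict local minimizers, and they tend to the origin as $t\downarrow0$.

**4.2. Other formulations of complementarity.** One might try to avoid the failure by replacing the product $G_iH_i$. By a *formulation* we mean a finite system of continuous equations and inequalities in two variables whose solution set is

$$
\mathcal C=\{p\in\mathbb R^2\mid p\ge0,\ p_1p_2=0\}.
$$

If its functions are $\varphi_j$, its squared residual is $P=\frac12\sum_j[\varphi_j]_j^2$. We assume that $P$ has a locally Lipschitz gradient. This covers all formulations with locally Lipschitz gradients, including the one in (MPCC), as well as the Fischer–Burmeister equation $\|p\|-p_1-p_2=0$.

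In this subsection, $L_\rho$, $\Phi$, and $\delta_k$ refer to the reformulated problem. Exact runs are defined by local minimization, so they make sense even if some $\varphi_j$ is nonsmooth.

**THEOREM 4.2.** *Fix a formulation whose squared residual has a locally Lipschitz gradient. There are $g_1,g_2\in C^\infty(\mathbb R^3)$ such that the system $g(x_1,x_2,z)\le0$, $(x_1,x_2)\in\mathcal C$, has the following properties.*

1. *MPCC-GMFCQ holds at every feasible point. The origin is feasible, and it is not weakly stationary for any $f$ with $\partial f/\partial z(0)\neq0$.*
2. *The function $\Phi$ has infeasible strict local minimizers converging to the origin.*
3. *For every $f\in C^1(\mathbb R^3)$ and every function $\theta(\rho)=o(\rho)$, there are exact runs with $\rho_k\to\infty$, $x^k\to0$, and $\delta_k\ge\theta(\rho_k)$.*

*Proof.* We first find points $p^l\to0$ in the open positive quadrant such that

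$$
\nabla P(p^l)=a_l(1,1),\qquad a_l>0. \tag{15}
$$

The function $W(s)=\max_{0\le t\le1}P(st,s(1-t))$ is locally Lipschitz, with $W(0)=0$ and $W(s)>0$ for $s>0$. Thus $W'(s)$ exists and is positive for some arbitrarily small $s>0$. Fix such an $s$ and a maximizer $t$. Since $P$ vanishes on $\mathcal C$, we have $0<t<1$, so $\nabla P(st,s(1-t))=a(1,1)$ for some $a$. The function $s'\mapsto P(s't,s'(1-t))$ touches $W$ from below at $s$, and hence $a=W'(s)>0$. This proves (15). Also $a_l\to0$, because $\nabla P(0)=0$.

Choose $\kappa>0$ with $\kappa^2$ larger than a Lipschitz constant of $\nabla P$ on the unit disc. Put

$$
A_1(p)=2p_1+p_2,\qquad A_2(p)=p_1+2p_2,\qquad\nu_l=\frac{a_l}{3\kappa},\qquad b_{jl}=\kappa A_j(p^l)+\nu_l .
$$

After passing to a subsequence, $\|p^l\|<1$ and $0<b_{jl}\le2^{-l^2}$. Take $\chi\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $\chi(s)=1+s^2$ near zero, and define

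$$
g_j(x_1,x_2,z)=\sum_{l\ge1}b_{jl}\,\chi(2^{l+2}z-4)-\kappa A_j(x_1,x_2),\qquad j=1,2 .
$$

The summands have disjoint supports, and the series converges uniformly with all its derivatives. The sum and its derivative vanish at $z=0$. Together with (12), whose right-hand sides are now multiplied by $\kappa$, this proves item 1.

At $w^l=(p^l,2^{-l})$ we have $g_1=g_2=\nu_l>0$, so $\Phi=P+\frac12(g_1^2+g_2^2)$ nearby. Its gradient in $(x_1,x_2)$ at $w^l$ is $a_l(1,1)-\kappa\nu_l(3,3)=0$. For fixed $z$, the Hessian of $\frac12(g_1^2+g_2^2)$ is at least $\kappa^2I$. Hence $\Phi(\cdot,2^{-l})$ is strongly convex near $p^l$. Moving $z$ slightly away from $2^{-l}$ strictly increases both $g_j$. Thus $w^l$ is a strict local minimizer, which proves item 2.

Choose closed balls $B_l$ centered at $w^l$, with radii tending to zero, on which $g_1\ge\nu_l/2$ and $w^l$ is the unique minimizer of $\Phi$. As $\rho\to\infty$, $L_\rho/\rho\to\Phi$ uniformly on $B_l\times Y$. We can therefore choose a strictly increasing sequence $R_l\to\infty$ such that, for $\rho\ge R_l$,

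- all minimizers of $L_\rho(\cdot,\bar y)$ over $B_l$ are interior, for every $\bar y\in Y$;
- $\theta(\rho)\le\rho\nu_l/2$.

Start with $\rho_1\ge R_1$. When $R_l\le\rho_k<R_{l+1}$, let $x^k$ minimize $L_{\rho_k}(\cdot,\bar y^k)$ over $B_l$. By (4), $\rho_k\to\infty$, so $x^k\to0$. Finally, $\delta_k\ge\mu_1^k\ge\rho_k\nu_l/2\ge\theta(\rho_k)$. ∎

For the formulation in (MPCC), item 3 shows that the trivial estimate $\delta_k=o(\rho_k)$ is the best general bound for smooth problems under MPCC–quasi-normality, even when every iterate is a local minimizer of its subproblem.

## 5. Conclusions and future work.

Without lower level strict complementarity, MPCC–quasi-normality guarantees neither bounded MPCC multipliers nor weak stationarity of the feasible limits of the augmented Lagrangian method. It does guarantee relation (8), which ties the MPCC multipliers to the computable ratio $\delta_k^3/\rho_k$. A vanishing ratio certifies M-stationarity, a bounded ratio certifies C-stationarity, and no weaker growth bound certifies any stationarity. The ratio is automatically bounded for linear MPCCs and under MPCC-MFCQ.

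Two questions remain. We have not shown that C-quasi-normality is necessary for the cube-root bound, and it would be useful to know the weakest condition that implies it. Also, Theorem 4.2 does not cover formulations with auxiliary variables or formulations that change with $\rho$.
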